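# Hierarchical Bases and Two-Level Preconditioning With Bounds Independent of the Degree of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous finite elements of degree $p$ for a symmetric, uniformly elliptic second order problem, on a shape-regular simplicial mesh in any dimension $d\ge2$. We construct a single sequence of functions, each supported in the simplices around one vertex, whose members of degree at most $p$ form a basis of the finite element space for every $p$. The strengthened C-B-S constant between the linear and the remaining functions stays away from one, and the matrix block of the remaining functions has a bounded condition number. Both bounds are independent of the mesh size and of $p$. The supports cannot be reduced to the simplices around an edge.

The bounds are also independent of coefficient jumps, if these are quasi-monotone. With somewhat larger supports, and with shape functions adapted to the problem, they hold for the mass matrix and uniformly for reaction-diffusion problems. The constants are not evaluated numerically.

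**1. Introduction.** A finite element basis is called hierarchical if the basis for degree $p$ arises by adding functions to the basis for degree $p-1$. Axelsson and Gustafsson [4], following Bank and Dupont [8], used such bases to reduce equations of arbitrary degree to those for linear elements. Two numbers govern their methods. One is the cosine $\gamma$ of the angle between the linear and the remaining functions. The other is the condition number of the matrix block $B$ of the remaining functions.

Neither number depends on the mesh size, but both depend on $p$. In the model problem of [4], passing from $p=2$ to $p=3$ raises $\gamma$ from .816 to .846, and the condition number of the scaled block from 5.9 to 17.6. Much work has since gone into selecting better shape functions; see, e.g., [1], [6]. For the stiffness matrix, however, bounds independent of $p$ have come from redundant decompositions [14], [17], [19]. We know of no locally supported basis, hierarchical or not, for which they have been proved when $d\ge2$.

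Here we construct such a basis, and it is hierarchical (Theorem 5.1). No basis function has a larger support than a piecewise linear hat function. The shape functions come from finitely many sequences of reference polynomials, which depend only on $d$. In this basis the simplest method of [4], a solver for linear elements together with a diagonal scaling, needs a number of iterations that is bounded for all shape-regular meshes and all degrees.

The construction rests on three facts.

(i) A polynomial on a simplex which vanishes on some faces, of any dimensions, can be extended to the neighboring simplices so that it vanishes on those attached at these faces. One linear operator does this for all degrees, without raising the degree. It is bounded in a norm of Hardy type.

(ii) If the simplices are treated one after another, and each extension is subtracted in turn, then this norm is controlled, because the remainder vanishes on the simplices already treated. Hence we get a stable direct sum, without ever having to bound values at vertices or on edges.

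(iii) In high degrees, interior shape functions far outnumber the others. They can be used to cut the other functions into pieces of smaller support, without creating redundancy.

The origins of the tools, and the relation to other methods, are discussed in Section 7.

**2. Preliminaries.** Let $\Omega\subset\mathbf R^d$, $d\ge2$, be a bounded polyhedral Lipschitz domain with a conforming mesh of closed simplices $T$. The ratio of the diameter $h_T$ to the inradius is at most $\vartheta$. The mesh need not be quasi-uniform. We identify a face with its set of vertices, and call a face of dimension $d-1$ a facet. The *star* of a face is the union of the simplices containing it, and $\omega_T$ is the union of the simplices meeting $T$.

For a nonempty face $\sigma$, a *$\sigma$-chain* is a sequence of distinct simplices containing $\sigma$ in which consecutive members share a facet. Since $\Omega$ is Lipschitz, any two simplices containing $\sigma$ are joined by such a chain.

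Let $\Gamma_1$ be a union of closed boundary facets, and $V=\{u\in H^1(\Omega):u=0\text{ on }\Gamma_1\}$. Let $V^{(p)}\subset V$, $p\ge1$, consist of the continuous piecewise polynomials of degree at most $p$, and let $V^{(\infty)}=\bigcup_pV^{(p)}$. The hat function of the vertex $z$ is $\lambda_z$. We consider a symmetric form

$$a(u,v)=\int_\Omega\Big[\sum_{i,j}a_{ij}\,\partial_iu\,\partial_jv+buv\Big]dx$$

such that

$$c_0^{-1}\big(\alpha|u|_1^2+\beta\|u\|_0^2\big)\le a(u,u)\le c_0\big(\alpha|u|_1^2+\beta\|u\|_0^2\big)\quad\forall u\in V.\tag{2.1}$$

Here $\alpha,\beta\ge0$, $\alpha+\beta>0$, and $\Gamma_1\ne\emptyset$ if $\beta=0$. The *standard case* $\alpha=1$, $\beta=0$ covers the problems of [4]. Constants $C$ depend only on $d$, $\vartheta$ and $c_0$.

Given a basis of $V^{(p)}$ which begins with the hat functions, let $W$ be the span of the other members. The stiffness matrix and the C-B-S constant are

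$$\mathcal A=\begin{bmatrix}A&H\\H^t&B\end{bmatrix},\qquad\gamma=\sup_{u\in V^{(1)},\,w\in W}\frac{|a(u,w)|}{\{a(u,u)a(w,w)\}^{1/2}}.$$

Note that $1-\gamma^2$ is the infimum of $a(u+w,u+w)/a(u,u)$ over the same spaces.

A basis of a space of (piecewise) polynomials is *graded* if, for each $p\ge1$, its members of degree at most $p$ span all elements of degree at most $p$. An operator *preserves degree* if, for each $p\ge1$, it maps elements of degree at most $p$ to such elements. A basis $\{g_j\}$ is *stable* if $\|\sum c_jg_j\|^2$ lies between $C^{-1}\sum c_j^2$ and $C\sum c_j^2$ for all finite sums.

Let $\hat T=\{\lambda\in\mathbf R^{d+1}:\lambda_i\ge0,\ \sum_0^d\lambda_i=1\}$, with its measure normalized to one. Its $L^2$ norm is written $\|\cdot\|$, and $\nabla$ denotes the tangential gradient. For $\lambda\in\mathbf R^{d+1}$ and $\sigma\subset\{0,\dots,d\}$, let $\lambda_\sigma$ be $\lambda$ with the coordinates outside $\sigma$ set to zero. Put

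$$\mu=1-\sum_{i=0}^d\lambda_i,\qquad\mu_\sigma=1-\sum_{i\in\sigma}\lambda_i,\qquad(Mg)(\lambda)=\int_{\hat T}g(\lambda+\mu\xi)\,d\xi .$$

The average $Mg$ is defined for $\lambda\ge0$, $\mu\ge0$, and equals $g$ on $\hat T$. We shall use the identity

$$\mu_\sigma\big(\lambda_\sigma+\mu_\sigma(\lambda)\xi\big)=\mu_\sigma(\lambda)\,\mu_\sigma(\xi).\tag{2.2}$$

LEMMA 2.1. *For every $\sigma$, the function $\lambda\mapsto(Mg)(\lambda_\sigma)$ on $\hat T$ satisfies $\|(Mg)(\lambda_\sigma)\|\le C\|g\|$.*

*Proof.* Let $s=|\sigma|$. The cases $s=0$ and $s=d+1$ are trivial. Otherwise

$$(Mg)(\lambda_\sigma)=\mu_\sigma(\lambda)^{-d}\int_{\zeta\in\hat T,\ \zeta_\sigma\ge\lambda_\sigma}g(\zeta)\,d\zeta .$$

We apply Schur's test with the integrable function $w=\mu_\sigma^{-1/2}$. By (2.2), the operator maps $w$ to a constant multiple of $w$. On $\hat T$ the coordinates $(\lambda_i)_{i\in\sigma}$ have the density $C\mu_\sigma^{d-s}$. With $r=\sum_{i\in\sigma}(\zeta_i-\lambda_i)$, the transposed operator therefore maps $w$ to at most

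$$C\int_0^\infty(\mu_\sigma(\zeta)+r)^{-s-1/2}r^{s-1}\,dr=Cw(\zeta).\qquad\square$$

For a face $\sigma$ of the mesh we likewise write $\mu_\sigma=1-\sum_{z\in\sigma}\lambda_z$.

LEMMA 2.2. *Let $\sigma$ be a nonempty proper face of $T$, and let $T=S_0,\dots,S_n$ be a $\sigma$-chain. If a continuous piecewise polynomial $u$ vanishes on a facet of $S_n$ containing $\sigma$, then*

$$\|u/\mu_\sigma\|_{0,T}^2\le Ch_T^2\sum_k|u|_{1,S_k}^2 .$$

*Proof.* If $\sigma$ is a facet, then $u$ vanishes on it. The claim is then Hardy's inequality on the segments of $T$ parallel to an edge that leaves $\sigma$.

Now let $s=|\sigma|\le d-1$. Let $S$ belong to the chain, and let $F\supset\sigma$ be a facet of $S$. Fixing the values $\lambda_z$, $z\in\sigma$, defines a section $S'$ of $S$. It is a simplex of dimension $d-s\ge1$, similar with ratio $\mu_\sigma$ to the face opposite $\sigma$, and $F\cap S'$ is one of its facets. Let $m_S$ and $m_F$ be the mean values of $u^2$ over $S'$ and $F\cap S'$, and let $e_S$ be the mean of $|\nabla u|^2$ over $S'$. The scaled Friedrichs and trace inequalities give

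$$m_S\le C(m_F+h_T^2\mu_\sigma^2e_S),\qquad m_F\le C(m_S+h_T^2\mu_\sigma^2e_S).$$

The number $m_F$ is the same from both sides of $F$, and it is zero for the last facet. The chain has bounded length, so $m_T\le Ch_T^2\mu_\sigma^2\sum_ke_{S_k}$. Multiply by $\mu_\sigma^{d-s-2}$ and integrate over the fixed values. □

**3. Extension and Splitting.** Let $K$ be a collection of proper subsets of $\{0,\dots,d\}$ which contains $\emptyset$ and is closed under taking subsets. Let $X_K$ be the space of polynomials on $\hat T$ that vanish on all faces in $K$, with the Hilbert norm

$$\|v\|_K^2=\|\nabla v\|^2+\sum_{\sigma\in K}\|v/\mu_\sigma\|^2 .$$

The quotients are bounded functions, and the term $\sigma=\emptyset$ is $\|v\|^2$. For functions $G$ on $\{\lambda\ge0,\ \mu>0\}$ define

$$(P_\sigma G)(\lambda)=\frac{\mu}{\mu_\sigma}\,G(\lambda_\sigma).$$

Substitution shows that $P_\sigma P_\tau=P_{\sigma\cap\tau}$, so these operators are commuting projections. We put

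$$E_Kv=\prod_{\sigma\in K}(I-P_\sigma)Mv=Mv+\sum_{\sigma\in K}n_\sigma P_\sigma Mv,\tag{3.1}$$

where the integers $n_\sigma$ depend only on $K$. Polynomials $G$ on $\mathbf R^{d+1}$ are measured by

$$[G]_0=\max_\tau\|G(\lambda_\tau)\|,\qquad[G]_1=\max_\tau\max_{i\in\tau}\|(\partial_iG)(\lambda_\tau)\| ,$$

where $\tau$ runs over all subsets of $\{0,\dots,d\}$.

LEMMA 3.1. *The operator $E_K$ maps $X_K$ to polynomials on $\mathbf R^{d+1}$ and preserves degree. Moreover, $E_Kv=v$ on $\hat T$, $(E_Kv)(\lambda_\sigma)\equiv0$ for $\sigma\in K$, and*

$$[E_Kv]_0\le C\|v\|,\qquad[E_Kv]_1\le C\|v\|_K .$$

*Proof.* The function $Mv$ is a polynomial of no higher degree than $v$. For nonempty $\sigma\in K$, the polynomial $(Mv)(\lambda_\sigma)$ vanishes where $\mu_\sigma=0$, and is therefore divisible by $\mu_\sigma$. Also $\mu_\emptyset=1$. Hence each $P_\sigma Mv$ is $\mu$ times a polynomial, the degree is preserved, and $E_Kv=v$ where $\mu=0$. Since $P_\sigma E_Kv=0$ for $\sigma\in K$, we have $(E_Kv)(\lambda_\sigma)\equiv0$.

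Differentiation under the integral gives $|\partial_iMv|\le CM|\nabla v|$. Thus Lemma 2.1 bounds the first term in (3.1). For the other terms let $\pi=\sigma\cap\tau$, which belongs to $K$. Then

$$(P_\sigma Mv)(\lambda_\tau)=\frac{\mu_\tau}{\mu_\pi}(Mv)(\lambda_\pi),\qquad0\le\mu_\tau\le\mu_\pi .$$

This function is bounded by $(M|v|)(\lambda_\pi)$. Its derivatives are bounded by

$$C(M|\nabla v|)(\lambda_\pi)+2\mu_\pi^{-1}(M|v|)(\lambda_\pi)\le C\,M\big(|\nabla v|+|v|/\mu_\pi\big)(\lambda_\pi),$$

where we used (2.2) and $\mu_\pi(\xi)\le1$. Lemma 2.1 completes the proof. □

We now color the simplices with colors $1,\dots,m$, so that distinct simplices of the same color are disjoint. A greedy coloring gives $m\le C$. Number the vertices $z_0,\dots,z_d$ of each $T$, and so identify $T$ with $\hat T$. Let $K_T$ consist of $\emptyset$ and of the faces of $T$ which lie in $\Gamma_1$ or in a simplex of lower color. Write $X_T=X_{K_T}$ and

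$$\|v\|_{(T)}^2=|T|\big(\alpha h_T^{-2}\|v\|_{K_T}^2+\beta\|v\|^2\big),\qquad\|u\|_*^2=\sum_S\big(\alpha|u|_{1,S}^2+(\alpha h_S^{-2}+\beta)\|u\|_{0,S}^2\big).$$

A second subscript on $\|\cdot\|_*$ restricts the sum. Suppose that $u\in V^{(\infty)}$ vanishes on all simplices of lower color than $T$. Each nonempty $\sigma\in K_T$ then lies in a facet on which $u$ vanishes. Hence Lemma 2.2 gives

$$u|_T\in X_T,\qquad\|u|_T\|_{(T)}\le C\|u\|_{*,\omega_T}.\tag{3.2}$$

For a polynomial $G$ on $\mathbf R^{d+1}$ let $G^T=G(\lambda_{z_0},\dots,\lambda_{z_d})$. This is a continuous piecewise polynomial on $\Omega$. On a simplex $S$ with $S\cap T=\tau$ it equals $G(\lambda_\tau)$, and $\lambda_\tau$ has the same distribution on $S$ as on $\hat T$. If $G(0)=0$, then $G^T$ is supported in $\omega_T$, and

$$\|G^T\|_0^2\le C|T|[G]_0^2,\qquad|G^T|_1^2\le C|T|h_T^{-2}[G]_1^2 .\tag{3.3}$$

If $G(\lambda_\sigma)\equiv0$ for all $\sigma\in K_T$, then $G^T$ vanishes on $\Gamma_1$ and on the simplices of lower color. By Lemma 3.1, the linear operators $\mathcal E_Tv=(E_{K_T}v)^T$ from $X_T$ to $V^{(\infty)}$ therefore have the following properties.

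(E1) $\mathcal E_Tv$ equals $v$ on $T$. It vanishes outside $\omega_T$ and on the simplices of lower color.

(E2) $\mathcal E_T$ preserves degree.

(E3) $\|\mathcal E_Tv\|_*\le C\|v\|_{(T)}$.

LEMMA 3.2. *Let $\mathcal E_T:X_T\to V^{(\infty)}$ be any linear operators satisfying* (E1)–(E3). *Then each $u\in V^{(\infty)}$ has a unique representation $u=\sum_T\mathcal E_Tu_T$ with $u_T\in X_T$. We have $u\in V^{(p)}$ if and only if all $u_T$ have degree at most $p$, and*

$$C^{-1}\|u\|_*^2\le\sum_T\|u_T\|_{(T)}^2\le C\|u\|_*^2 .\tag{3.4}$$

*Proof.* Let $r_0=u$. For $k=1,\dots,m$ put $u_T=r_{k-1}|_T$ for the simplices $T$ of color $k$, and

$$r_k=r_{k-1}-\sum_{T\text{ of color }k}\mathcal E_Tu_T .$$

By induction and (E1), $r_k$ vanishes on all simplices of color at most $k$. Hence $u_T\in X_T$ at each step, and $r_m=0$. By (E2), no step raises the degree.

The patches $\omega_T$ have bounded overlap. So (3.2) gives $\sum_{\text{color }k}\|u_T\|_{(T)}^2\le C\|r_{k-1}\|_*^2$, and then (E3) gives $\|r_k\|_*\le C\|r_{k-1}\|_*$. As $m\le C$, the upper bound in (3.4) follows. The lower bound follows from (E3) and the bounded overlap.

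Finally, suppose that $\sum\mathcal E_Tu_T=0$ with some $u_T\ne0$. Restriction to such a simplex of lowest color gives a contradiction. □

**4. Diagonal Block Preconditioning.** In each $X_T$ we choose a graded basis which is orthonormal for $\|\cdot\|_{(T)}$, by the Gram-Schmidt process in order of increasing degree. Let $\{\phi_j\}$ consist of all functions $\mathcal E_Tg$, where $T$ is a simplex and $g$ is a member of its basis of degree at least two. No step of this definition refers to a final degree $p$.

THEOREM 4.1. *Assume* (2.1). *The hat functions of $V^{(1)}$ and the $\phi_j$ form a graded basis of $V^{(\infty)}$, and each $\phi_j$ is supported in a patch $\omega_T$. If $u=u_1+\sum c_j\phi_j$ with $u_1\in V^{(1)}$, then*

$$C^{-1}\Big(a(u_1,u_1)+\sum c_j^2\Big)\le a(u,u)\le C\Big(a(u_1,u_1)+\sum c_j^2\Big).\tag{4.1}$$

*In particular, for every $p\ge2$ the eigenvalues of $B$ lie in $[C^{-1},C]$, and $\gamma^2\le1-C^{-1}$.*

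*Proof.* By Lemma 3.2, the extensions of all members of the local bases form a graded basis of $V^{(\infty)}$, which is stable for $\|\cdot\|_*$. Those of degree at most one span $V^{(1)}$, and we replace them by the hat functions. With $w=\sum c_j\phi_j$, stability gives

$$a(w,w)\le C\|w\|_*^2\le C\sum c_j^2 .$$

This implies the upper bound in (4.1).

The $c_j$ do not change when an element of $V^{(1)}$ is subtracted from $u$. Let $Qu\in V^{(1)}$ have, at each vertex outside $\Gamma_1$, the mean value of $u$ over the star of that vertex. This interpolant of Clément type [10] satisfies

$$\|Qu\|_0\le C\|u\|_0,\qquad\sum_S\big(|u-Qu|_{1,S}^2+h_S^{-2}\|u-Qu\|_{0,S}^2\big)\le C|u|_1^2 .$$

Hence $\sum c_j^2\le C\|u-Qu\|_*^2\le Ca(u,u)$. It follows that also $a(u_1,u_1)\le2a(u,u)+2a(w,w)\le Ca(u,u)$. □

We note that the proof uses only (E1)–(E3) and the fact that the local bases are graded and stable.

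Let $\tilde A$ be any preconditioner which is spectrally equivalent to the matrix $A$ of the linear elements. By (4.1), $\operatorname{diag}(\tilde A,I)$ is spectrally equivalent to $\mathcal A$, uniformly in $p$. The conjugate gradient method then reduces the energy error by a factor $\varepsilon$ in $O(\log(2/\varepsilon))$ steps, for all degrees.

The same is true of the full block preconditioning of [4], with $\tilde B=\lambda_{\max}(B)I$ and exact $A$. That matrix exceeds $\mathcal A$ by $\operatorname{diag}(H\tilde B^{-1}H^t,\tilde B-B)$, so its relative condition number is at most $1+\kappa(B)/(1-\gamma)$.

We single out three cases of the theorem.

*Case* (i): $\alpha=1$, $\beta=0$. Apart from the factor $h_T|T|^{-1/2}$, the local basis depends only on $K_T$. There are finitely many possibilities for given $d$.

*Case* (ii): $\alpha=0$, $\beta=1$. Here $A$ is spectrally equivalent to its diagonal. Thus the whole diagonally scaled mass matrix has a bounded condition number.

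*Case* (iii): $\alpha,\beta>0$, as in implicit time stepping. The local basis depends also on $\beta h_T^2/\alpha$, but the constants do not.

**5. Basis Functions Supported in Vertex Stars.** In this section we consider the standard case. If $g\in X_K$ vanishes on the facet $F_i=\{\lambda_i=0\}$ of $\hat T$, then Lemma 3.1 can extend it within the star of the $i$th vertex. We therefore look for local bases in which every member vanishes on some facet. A polynomial which vanishes on all of $\partial\hat T$ is called a *bubble*.

LEMMA 5.1. *There is a degree-preserving linear operator $L$ on the polynomials on $\hat T$, bounded in $H^1(\hat T)$, such that $Lv=v$ on $\partial\hat T$ for all $v$, and $Lv=0$ for all bubbles $v$.*

*Proof.* Suppose that $v$ vanishes on $F_0,\dots,F_{j-1}$. Let $J=\{0,\dots,d\}\setminus\{j\}$. The $\lambda_i$, $i\in J$, are independent coordinates on $\hat T$, and there $\mu_J=\lambda_j$. Let $\rho$ be the multiple of $\prod_{i\in J}\xi_i$ with integral one over $F_j$. Define

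$$G(\lambda_J)=\int_{F_j}v(\lambda_J+\mu_J\xi)\rho(\xi)\,d\xi,\qquad(L_jv)(\lambda)=\Big(\prod_{i<j}(I-P_{J\setminus\{i\}})G\Big)(\lambda_J).$$

As in Lemma 3.1, $L_j$ preserves degree, and $L_jv$ equals $v$ on $F_j$ and vanishes on $F_0,\dots,F_{j-1}$. It depends only on $v|_{F_j}$. It is a fixed combination of $G(\lambda_J)$ and of terms $(\mu_J/\mu_\sigma)G(\lambda_\sigma)$ in which $\sigma\subset J$ omits some $i<j$.

For any $\sigma\subset J$ put $w(\xi)=v(\lambda_\sigma+\mu_\sigma\xi)$, $\xi\in\hat T$. Then $\int_{\hat T}|\nabla w|=\mu_\sigma(M|\nabla v|)(\lambda_\sigma)$. Let $\bar w$ be the mean of $w$, and $e_i$ the $i$th unit vector. Since $\rho$ vanishes on $\partial F_j$, integration by parts gives

$$(\partial_iG)(\lambda_\sigma)=-\mu_\sigma^{-1}\int_{F_j}(w-\bar w)\operatorname{div}\big((e_i-\xi)\rho\big)\,d\xi,\qquad i\in J.$$

By the trace and Poincaré inequalities in $L^1$, we have at the point $\lambda_\sigma$

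$$|\partial_iG|\le CM|\nabla v|,\qquad|G|\le CM(|v|+|\nabla v|).$$

If $\sigma$ omits some $i<j$, then $w$ vanishes on $F_i$. The Friedrichs inequality then improves the second bound to $|G|\le C\mu_\sigma M|\nabla v|$. Lemma 2.1 now shows that $L_j$ is bounded in $H^1$. We take $L=I-(I-L_d)\cdots(I-L_0)$. □

Since $\mu_\sigma\ge\lambda_i$ on $\hat T$ for $i\notin\sigma$, Hardy's inequality gives

$$\|v/\mu_\sigma\|\le C\|\nabla v\|\quad\text{if }v=0\text{ on }F_i\text{ and }i\notin\sigma .\tag{5.1}$$

LEMMA 5.2. *Let $K=K_T$. Then $X_K$ has a graded basis, stable for $\|\cdot\|_K$ and depending only on $d$ and $K$, each member of which vanishes on a facet.*

*Proof.* We first split each $v\in X_K$ into pieces which vanish on facets. Let $G=E_Kv$, and put

$$G_i(\lambda)=G(\lambda_{\{0,\dots,i\}})-G(\lambda_{\{0,\dots,i-1\}}),\qquad D_iv=G_i|_{\hat T},\qquad i=0,\dots,d .$$

The operator $D_i$ preserves degree, and $D_iv$ vanishes on $F_i$. Since $G(0)=0$, we have $\sum_iD_i=I$. Further, $G_i(\lambda_\sigma)\equiv0$ for $\sigma\in K$, and $[G_i]_k\le2[G]_k$ for $k=0,1$. Applying (3.2) and (3.3) to $G_i^T$, we see that $D_i$ is bounded on $X_K$.

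Let $Y$ be the space of bubbles and $Z=LX_K$. By Lemma 5.1 and (5.1), $I-L$ is a bounded, degree-preserving projection of $X_K$ onto $Y$. Take graded orthonormal bases $\{x\}$ of $Z$ and $\{y\}$ of $Y$. Together they form a graded stable basis of $X_K$.

In degree $q\ge2$ there are $\binom{q-2}{d-1}$ members $y$, and at most $\binom{q+d-1}{d-1}$ members in all. The ratio of these numbers tends to one. Hence there is a $q_0=q_0(d)$ with the following property: to each $x$ of degree $q>q_0$ we can assign members $y_{x,1},\dots,y_{x,d}$ of degree $q$, using no member twice. We replace these $d+1$ functions by

$$g_{x,i}=LD_ix+y_{x,i}\quad(1\le i\le d),\qquad g_{x,0}=x-\sum_{i=1}^dg_{x,i}=LD_0x-\sum_{i=1}^dy_{x,i}.$$

Since $L$ keeps boundary values, $g_{x,i}$ vanishes on $F_i$ for $i=0,\dots,d$.

To see that the result is a stable basis, define linear operators by

$$Ny_{x,i}=LD_ix,\qquad N'x=-\sum_{i=1}^dy_{x,i}\qquad(\deg x>q_0),$$

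each being zero on all other members of the old basis. Both preserve degree. The operator $N'$ is clearly bounded, and so is $N$, because

$$N\sum_{x,i}c_{x,i}y_{x,i}=\sum_iLD_i\Big(\sum_xc_{x,i}x\Big).$$

Now $N$ maps into $Z$ and vanishes on $Z$, while $N'$ maps into $Y$ and vanishes on $Y$. Thus $N^2=N'^2=0$. The new system is the image of the old basis under $(I+N)(I+N')$, which has the bounded, degree-preserving inverse $(I-N')(I-N)$. Hence it is a graded stable basis.

It remains to treat the members of degree at most $q_0$. For $q\ge1$, the elements of $X_K$ of degree at most $q$ are spanned by the monomials $\lambda^\nu$, $|\nu|=q$, for which the support of $\nu$ is not in $K$. Each of these vanishes on a facet. We replace the members of degree at most $q_0$ by a graded basis of such monomials. This is a change of basis in one of finitely many finite-dimensional spaces, so stability is retained. □

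THEOREM 5.1. *Assume* (2.1) *with $\alpha=1$, $\beta=0$. There are functions $\phi_j$, each supported in the star of one vertex, which together with the hat functions form a graded basis of $V^{(\infty)}$ satisfying* (4.1). *Hence $\kappa(B)\le C$ and $\gamma^2\le1-C^{-1}$ for all $p\ge2$. Each $\phi_j$ has the form $h_T|T|^{-1/2}G^T$, where $G$ belongs to one of finitely many sequences of polynomials depending only on $d$.*

*Proof.* Take the basis $\{g\}$ of Lemma 5.2 for $K=K_T$, multiplied by $h_T|T|^{-1/2}$. It is stable for $\|\cdot\|_{(T)}$. For each $g$ choose $i=i(g)$ such that $g=0$ on $F_i$. Let $K^i=K\cup\{\sigma:i\notin\sigma\}$. Then $g\in X_{K^i}$, and we define $\mathcal E_T$ on the basis by

$$\mathcal E_Tg=(E_{K^i}g)^T .$$

This function vanishes wherever $\lambda_{z_i}=0$, so it is supported in the star of $z_i$. Properties (E1) and (E2) follow from Lemma 3.1.

For $v=\sum c_gg$ let $v_i$ be the part of the sum with $i(g)=i$. By (5.1) and stability, $\|v_i\|_{K^i}\le C\|v_i\|_K\le C\|v\|_K$. Lemma 3.1 and (3.3) then give (E3). The proof of Theorem 4.1 now applies without change. □

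In the customary bases, including those of [4], all members other than the hat functions vanish at the vertices. If $\Gamma_1=\partial\Omega$, this is true of every function in $V^{(\infty)}$ that is supported in the star of an edge. The next theorem thus shows that vertex stars cannot be replaced by stars of edges or of larger faces. It expresses the familiar growth of point values of polynomials, and we include the short proof.

THEOREM 5.2. *Consider the standard case, with some vertex $z$ outside $\Gamma_1$, and let $p\ge2$. If all functions in $W$ vanish at all vertices, then*

$$\frac1{1-\gamma^2}\ge C^{-1}\begin{cases}\log p,&d=2,\\p^{2d-4},&d\ge3.\end{cases}$$

*The same lower bound holds for the condition number of every diagonal block preconditioning.*

*Proof.* With $r=\sin^2\theta$, the function $f_n(r)=(\sin n\theta/(n\sin\theta))^2$ is a polynomial of degree $n-1$ in $r$. It satisfies $f_n(0)=1$ and $0\le f_n\le\min(1,(n^2r)^{-1})$ on $[0,1]$. By Markov's inequality, $|f_n'|\le2n^2$. So $t_n=(1-r)f_n^{d+2}$ satisfies $|t_n'|\le Cn^2f_n^{d+1}$, and

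$$\int_0^1t_n'^2\,r^{d-1}dr\le Cn^{4-2d}.$$

For $d\ge3$ let $t=t_n$, with $n$ as large as the degree $p$ permits. For $d=2$ we have $\int_0^1|t_k't_n'|\,r\,dr\le C(k/n)^2$ when $k\le n$. Let $t$ then be the mean of those $t_1,t_2,t_4,\dots$ which have degree at most $p$. This gives $\int_0^1t'^2r\,dr\le C/\log p$.

The function $u=t(1-\lambda_z)$ lies in $V^{(p)}$ and has the same vertex values as $\lambda_z$. Hence $u-\lambda_z\in W$, and

$$1-\gamma^2\le a(u,u)/a(\lambda_z,\lambda_z)\le C\int_0^1t'^2r^{d-1}dr .$$

Finally, if a block diagonal form $\mathcal D$ satisfies $\mathcal D\le\mathcal A\le\kappa\mathcal D$, then $a(\lambda_z,\lambda_z)\le\kappa\mathcal D(\lambda_z,\lambda_z)\le\kappa\mathcal D(u,u)\le\kappa a(u,u)$. □

**6. Examples and More General Problems.** The extensions are easy to write down. Let $d=2$ and $v=\lambda_0\lambda_1$. Then

$$Mv=\lambda_0\lambda_1+\tfrac13\mu(\lambda_0+\lambda_1)+\tfrac1{12}\mu^2 .$$

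For a triangle of the first color which does not meet $\Gamma_1$, we have $K=\{\emptyset\}$ and $E_Kv=Mv-\mu/12$. If instead a triangle of lower color touches it at vertex 2 only, then $E_Kv=Mv-\mu(1-\lambda_2)/12$.

In Lemma 5.2 one may take $q_0=7$ for $d=2$ and $q_0=28$ for $d=3$. Up to these degrees the basis of Theorem 5.1 offers no advantage over a customary one. The basis of Theorem 4.1 has no such threshold, and is the more natural candidate for computation.

*Work Estimates.* In both bases only $O(p^d)$ functions are nonzero on any one simplex. Hence $\mathcal A$ has $O(p^{2d})$ nonzero entries per simplex, the same order as for full element matrices. In the standard case the restrictions $G(\lambda_\tau)$ can be tabulated once, for all meshes and coefficients. Apart from the solver for linear elements, no factorization depending on the problem is needed.

*Discontinuous Coefficients.* Let numbers $\alpha_T>0$ be given. In the spirit of [13], we call them *quasi-monotone*, with constant $c_1$, if the following holds for each simplex $T$ and each nonempty face $\sigma$ of $T$.

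(a) Every simplex $T'\supset\sigma$ is joined to $T$ by a $\sigma$-chain on which $c_1\alpha_S\ge\min(\alpha_T,\alpha_{T'})$.

(b) If $\sigma\subset\Gamma_1$, then a $\sigma$-chain on which $c_1\alpha_S\ge\alpha_T$ joins $T$ to a simplex with a facet $F$ such that $\sigma\subset F\subset\Gamma_1$.

THEOREM 6.1. *Let $\Gamma_1\ne\emptyset$, and let $a(u,u)$ lie within a factor $c_0$ of $\sum\alpha_T|u|_{1,T}^2$, with quasi-monotone $\alpha_T$. For a suitable coloring, and with the functions belonging to $T$ multiplied by $\alpha_T^{-1/2}$, the conclusions of Theorem* 5.1 *hold with constants depending only on $d$, $\vartheta$, $c_0$, $c_1$.*

*Proof.* Let $R>1$ be fixed below. Group the simplices into classes $R^k\le\alpha_T<R^{k+1}$. Order them by decreasing $k$, and within a class by the old color. This defines new colors, whose number may be large. That number entered only in the upper bound of (3.4). It thus suffices to prove (3.4) and the interpolation estimate with weights. We keep the unweighted norms with $\alpha=1$, $\beta=0$, and put

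$$n_T=\alpha_T^{1/2}\|u_T\|_{(T)},\qquad b_T^2=\sum_{S\subset\omega_T}\alpha_S\|u\|_{*,S}^2 .$$

The function $\mathcal E_Tu_T$ is nonzero only on simplices with $\alpha_S\le R\alpha_T$. Hence $\sum b_T^2\le CR\sum n_T^2$.

Conversely, $u_T$ is the restriction to $T$ of $u-\sum\mathcal E_{T'}u_{T'}$, summed over lower colors. Simplices of lower color have coefficients at least $\alpha_T/R$. Applying Lemma 2.2 along the chains in (a) and (b), we get

$$n_T\le CR^{1/2}b_T+C\sum_{T'}(\alpha_T/\alpha_{T'})^{1/2}n_{T'} .$$

Here $T'$ runs over the simplices of lower color that meet $\omega_T$, and $C$ does not depend on $R$. Write this as $n\le CR^{1/2}b+Un$, where the matrix $U$ is nonnegative and nilpotent.

An entry of $U^l$ is a sum over sequences of $l+1$ simplices with increasing colors. At most $C^l$ such sequences begin or end at a given simplex. Each class contains at most $m$ members of a sequence, so the last coefficient is at most $R^{2-l/m}$ times the first. Bounding row and column sums, we obtain

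$$\|U^l\|_2\le R\,(CR^{-1/(2m)})^l .$$

Fix $R$ so that the bracket is at most $\frac12$. Then $\sum n_T^2\le C\sum b_T^2$.

Finally, define $Qu$ at each vertex outside $\Gamma_1$ by the mean of $u$ over an adjacent simplex with the largest coefficient. The Poincaré and Friedrichs inequalities along the chains for the vertices give $\sum\alpha_S\|u-Qu\|_{*,S}^2\le Ca(u,u)$. The proof now ends as for Theorem 4.1. □

*Incomplete Factorization of $B$.* By accepting larger supports we can bring $B$ arbitrarily close to the identity, still with one basis for all degrees. The idea is to truncate the inverse block Cholesky factor of $B$ by polynomial approximation, as in [12].

THEOREM 6.2. *Let $0<\varepsilon<1$. In Theorems* 4.1, 5.1 *and* 6.1 *the $\phi_j$ can be replaced by another graded basis of their span, depending on the form $a$, such that $\|B-I\|_2\le\varepsilon$ for all $p$. The constant $\gamma$ is unchanged. Each new function of degree $q$ is supported within $C\log^2(q/\varepsilon)$ layers of simplices around one simplex.*

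*Proof.* Let $B_q$ be the block $B$ for degree $q$. Let $J_q$ consist of those columns of the identity which belong to functions of exact degree $q$. Put

$$Z_q=B_q^{-1}J_q(J_q^tB_q^{-1}J_q)^{-1/2}.$$

The columns of $Z_q$ represent functions which are $a$-orthonormal, and $a$-orthogonal to the $\phi_j$ of lower degree. Hence the columns of all the $Z_q$ together represent an orthonormal system.

The spectra of $B_q$ and $J_q^tB_q^{-1}J_q$ lie in $[C^{-1},C]$. Replace $x^{-1}$ and $x^{-1/2}$ in the formula by their best polynomial approximations of degree $k$ on $[(2C)^{-1},2C]$. For large $k$ this changes $Z_q$ in norm by at most $C\theta^k$, where $\theta<1$ is fixed. Thus $k=O(\log(q/\delta))$ gives an error at most $\delta/q$. Since $B_q$ couples only nearby simplices, the new columns extend over $O(k^2)$ layers.

By the Cauchy-Schwarz inequality, the error of the whole system has norm at most $\delta(\sum_{q\ge2}q^{-2})^{1/2}$. With $\delta=\varepsilon/C$ we get $\|B-I\|_2\le\varepsilon$. In particular the new functions are linearly independent. By counting, those of degree at most $p$ span the same space as before. □

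**7. Extensions, Comparisons and Conclusions.** Since (4.1) holds for all coefficient vectors, it holds for every subset of the $\phi_j$. One may therefore stop at a different degree in the family of each simplex, or select single functions adaptively, without changing the bounds.

Further, $V^{(\infty)}$ is dense in $V$. Hence (4.1) extends to $V$, and the hat functions together with the $\phi_j$ form a Riesz basis of $V$ on the fixed mesh. Let $e$ be the error of the Galerkin solution in the span of the hat functions and of the $\phi_j$ with $j\in\Lambda$. By duality,

$$C^{-1}a(e,e)\le\sum_{j\notin\Lambda}a(e,\phi_j)^2\le Ca(e,e).$$

Thus the residuals of the omitted functions measure the error with constants independent of the degree.

We next compare with earlier bounds for the stiffness matrix. In the plane, Babuška, Craig, Mandel and Pitkäranta [5] obtained a condition number $O(\log^2p)$ from a splitting into vertex, edge and interior functions, after eliminating the interior unknowns. Pavarino [17], for tensor product elements, and Schöberl, Melenk, Pechstein and Zaglmayr [19], for triangles and tetrahedra, obtained uniform bounds by overlapping Schwarz methods. These solve local problems on the patches. Pazner [18] constructs special high order spaces on triangles which are suited to low order preconditioning. Theorem 5.1 keeps the usual spaces, holds in every dimension, and replaces the patch problems by the identity matrix.

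For the mass matrix, Ainsworth and Jiang [2], [3] gave uniform preconditioners on triangles and tetrahedra, using functions which depend on $p$. Hu and Winther [15] obtained uniform bounds in every dimension by using frames in place of bases. Case (ii) of Theorem 4.1 gives a hierarchical basis with this property.

Several of our tools are borrowed. Averages such as $M$ underlie the polynomial liftings of Babuška and Suri [7] and Muñoz-Sola [16], and Lemma 5.1 is a version of these liftings. Averages over the simplices $\lambda_\sigma+\mu_\sigma\hat T$, combined with rational factors like $\mu/\mu_\sigma$, appear in the bubble transform of Falk and Winther [14]. That transform is the closest earlier work. It is bounded, local and independent of the degree, but the sum of its local spaces is not direct. Successive restriction and extension over ordered subdomains is the method of Ciesielski and Figiel [9] and of Dahmen and Schneider [11] for spline and wavelet bases. What we add is the treatment of simplices that touch earlier ones in arbitrary collections of faces, with exact preservation of the degree, and the exchange with bubbles in Lemma 5.2.

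We conclude that the growth of $\gamma$ and $\kappa(B)$ with $p$ is not forced by hierarchy or by local support. Some limitations remain. The constants depend on the shape of the simplices and on the anisotropy of the coefficients. Our estimate of them is exponential in the number of colors, and we have made no numerical tests of their true size. Nor have we shown that the new shape functions can be applied in fewer than $O(p^{2d})$ operations per simplex.
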